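# Optimal Zeroth-Order Fine-Tuning under Biased Evaluations via an Anchored Subspace Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning works from loss values, and in low precision these values carry systematic errors. The convergence theorem for BSZO (Feng & Huang, 2026) treats the errors as independent and centered. We allow arbitrary bias, requiring only that the errors have root-mean-square size at most $\delta$ and do not depend on earlier calls. For $n$ parameters, $T\le\mathrm{poly}(n)$ minibatches and $k\le\sqrt n$ directions per minibatch, we show that the minimax expected squared gradient norm is of order

$$
\frac{nL\Delta}{kT}+\sigma\sqrt{\frac{nL\Delta}{kT}}+L\Big(\frac{n^2\Delta\delta^2}{kT}\Big)^{1/3}+L\delta\sqrt{\frac{n}{\log n}}
$$

whenever this is at most $L\Delta$. Here $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The rate is attained by a new **A**nchored **S**ubspace **Z**eroth-**O**rder optimizer (ASZO). At accuracy $\epsilon$, the cost of overcoming the bias is exponential in $nL^2\delta^2/\epsilon^4$, and for ASZO this cost is *added* to the dimension $n$. If the errors may depend on earlier calls, we prove that it must *multiply* $n$.

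## 1. Introduction

Large language models can be fine-tuned with forward passes alone, at roughly the memory cost of inference (Malladi et al., 2023). BSZO (Feng & Huang, 2026) measures $k$ finite differences on each minibatch and shrinks them by a Bayesian factor $\gamma$. Its main result, their Theorem 4.2, states that

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\Delta}{\beta\eta\gamma kT}+\frac{L\eta\gamma(\tilde n\sigma^2+n\sigma_\varepsilon^2)}{2\beta}.\tag{1}
$$

Here $\tilde n=n+k+1$, $\beta=1-L\eta\gamma\tilde n/2>0$, and $\sigma_\varepsilon^2$ is the variance of the error in a finite difference.

How fast can a ZO method converge when its evaluations are inexact? Bound (1) leaves two parts of this question open. First, its proof takes the errors to be centered and independent of the sampled direction. Rounding errors need not have either property: the arithmetic may erase every small change of the loss, and averaging does not restore it. Second, (1) has no accompanying lower bound, so it does not tell us what a given precision must cost.

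We answer both parts with ASZO. The method searches for an *anchor*, a nearby point where the change of the loss rises above the error. It then measures a whole subspace gradient at that point. Gaussian integration by parts shows that the resulting step is a descent direction on average, although the errors affect both the search and the measurements. One search therefore serves all directions of the subspace.

We make three contributions.

1. We prove a convergence theorem for actual finite differences with arbitrarily biased errors. Down to a squared gradient norm of order $L\delta\sqrt{n/\log n}$, these errors cost no more than independent centered errors of the same size.
2. We prove matching lower bounds for all adaptive randomized methods. Below that level, the bounds match up to the constant in the exponent.
3. We show that the convergence theorem fails for every algorithm if the errors may depend on earlier calls. Hence no analysis that uses only the size of the errors can yield it.

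## 2. Related Work

**Exact values and independent noise.** The rates $O(n\epsilon^{-2})$ and $O(n\epsilon^{-4})$ are due to Nesterov & Spokoiny (2017) and Ghadimi & Lan (2013). For additive noise independent of the directions, Akhavan et al. (2023) obtain $O(n^2\epsilon^{-6})$. Xia & Yuan (2026) prove an $\Omega(n\epsilon^{-4})$ lower bound for exact values, even with sample reuse, which our model excludes. We do not claim these three rates as new.

**Bounded systematic errors.** For smooth nonconvex objectives, the standard finite-difference analysis reaches a squared gradient norm of order $nL\delta$ (Berahas et al., 2022). Recent treatments include Berahas et al. (2026) and Chaudhry et al. (2026). Randomized smoothing has a smaller bias (Risteski & Li, 2016; Jin et al., 2018), corresponding here to $\sqrt nL\delta$. Hiding a direction inside a narrow cone gives exponential lower bounds (Risteski & Li, 2016; Loginov et al., 2026). With this argument, Pasechnyuk-Vilensky et al. (2023) determine the admissible error for several convex classes up to a square-root logarithmic factor. We determine the nonconvex rate with no such gap.

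**Tilting and hard instances.** Tilting a Gaussian by function values underlies Entropy-SGD (Chaudhari et al., 2017) and the proximal formula of Osher et al. (2023). We use a power weight, and take finite differences at a single tilted sample. Our lower bound uses the hidden directions and soft projection of Carmon et al. (2020), the Bernoulli noise of Arjevani et al. (2023), and the cone argument above. Like Xia & Yuan (2026), we separate the coordinates that record progress from those in which directions are estimated. Recursive hard instances also appear in Ou et al. (2026). Our history-dependent oracle answers from a running public estimate, as do Hardt & Rothblum (2010).

## 3. Method

### 3.1 Preliminaries

We minimize $\mathcal L(\theta)=\mathbb E_\xi\mathcal L(\theta;\xi)$ over $\mathbb R^n$, starting from $\theta_0=0$ with $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$. The letters $c,C$ denote positive universal constants, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The first two assumptions are the smoothness and variance conditions behind (1).

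**Assumption 3.1.** The gradient $\nabla\mathcal L$ is $L$-Lipschitz.

**Assumption 3.2.** Each $\mathcal L(\cdot;\xi)$ is $C^1$. Its gradient is unbiased, and $\mathbb E\|\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$ for all $\theta$.

**Assumption 3.3 (Memoryless errors).** An evaluation returns $\hat{\mathcal L}(\theta;\xi)=\mathcal L(\theta;\xi)+e(\theta,\xi,\upsilon)$. Here $e$ is an unknown measurable function, $\upsilon$ is drawn i.i.d. at each call, and $\mathbb E\,e(\theta,\xi,\upsilon)^2\le\delta^2$ for all $\theta$.

This covers every deterministic error bounded by $\delta$, as well as independent Gaussian noise.

**Definition 3.4.** A *$k$-direction method* draws $T$ i.i.d. minibatches in succession. It makes at most $2k$ evaluations on each, at adaptively chosen points, and finally outputs any point $\hat\theta$. Let $T^*(\epsilon)$ be the least $T$ for which some such method guarantees $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\epsilon^2$ under Assumptions 3.1–3.3.

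BSZO belongs to this class. We state our results in terms of

$$
M=\frac{L\Delta}{\epsilon^2},\qquad V=1+\frac{\sigma^2}{\epsilon^2},\qquad \ell=\frac{nL^2\delta^2}{\epsilon^4}.
$$

### 3.2 Anchored Gradient Estimation

Set $h=\epsilon/(500L\sqrt n)$ and $\tau=\delta/h$. Let $q$ be the least even integer with $q\ge4+(40\tau/\epsilon)^2$, and put $y_0=\epsilon\sqrt q/20$. Then $q\le C(1+\ell)$ and $\tau\le y_0/2$. We use the central difference

$$
\hat y(x,z)=\frac{\hat{\mathcal L}(x+hz;\xi)-\hat{\mathcal L}(x-hz;\xi)}{2h}.
$$

Let $z,u\sim\mathcal N(0,I_n)$. By Assumption 3.3, $\bar e(x)=\mathbb E\,e(x,\xi,\upsilon)$ is a fixed function with $|\bar e|\le\delta$. Its smoothed sum with the loss, $\tilde{\mathcal L}(x)=\mathbb E_z(\mathcal L+\bar e)(x+hz)$, is infinitely differentiable. At a point $\theta$, define

$$
\begin{aligned}
\Phi(u)&=\frac{\tilde{\mathcal L}(\theta+hu)-\tilde{\mathcal L}(\theta-hu)}{2h}=\mathbb E[\hat y(\theta+hz,u)\mid u],\\
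G(u)&=\nabla\tilde{\mathcal L}(\theta+hu)=\mathbb E[\hat y(\theta+hu,z)\,z\mid u].
\end{aligned}\tag{2}
$$

The usual estimator has mean $G(0)$, whose bias can be of order $\tau\asymp\epsilon\sqrt\ell$. We weight the anchors $u$ by $\Phi(u)^{q-2}$ and consider

$$
\bar G=\frac{\mathbb E[\Phi(u)^{q-2}G(u)]}{Z},\qquad Z=\mathbb E\,\Phi(u)^{q-2}+y_0^{q-2}.
$$

**Lemma 3.5.** Suppose $\delta\le\epsilon^2/(20000L)$, and let $g=\nabla\mathcal L(\theta)$. Then

$$
\langle g,\bar G\rangle\ge\frac{\|g\|^2}{22}-\frac{\epsilon^2}{160},\qquad \|\Phi^{q-2}\|_{L^2}\le8^qZ.
$$

The first inequality gives descent. The second lets us approximate the weighting with $e^{O(q)}$ candidates, independently of $n$.

### 3.3 Algorithm

Fix a subspace dimension $d$ with $k\le d\le n$. For a large universal $C_1$ and a small universal $c_1$, set

$$
K=\lceil e^{C_1q}\rceil,\qquad m=\lceil K^2V\rceil,\qquad b=\lceil V/q\rceil,\qquad \eta=\frac{c_1}{Lnq}.
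$$

For $x\in\mathbb R^K$, let $p_i(x)=x_i^{q-2}\big/\big(\sum_jx_j^{q-2}+Ky_0^{q-2}\big)$.

> **Algorithm 1 (ASZO).** For $t=0,\dots,N-1$:
>
> 1. Draw $u_1,\dots,u_K\sim\mathcal N(0,I_n)$. Let $\hat\Phi_i$ be the mean of $m$ differences $\hat y(\theta_t+hz,u_i)$, each with a fresh $z$ and a fresh minibatch.
> 2. Choose the anchor $u=u_i$ with probability $p_i(\hat\Phi)$. With the remaining probability, set $\theta_{t+1}=\theta_t$ and skip Steps 3 and 4.
> 3. Draw a standard Gaussian matrix $B=[z_1,\dots,z_d]$. Split its columns into $\lceil d/k\rceil$ groups of size at most $k$, and give each group $b$ fresh minibatches. Let $\mu_i$ be the mean of $\hat y(\theta_t+hu,z_i)$ over the minibatches of its group.
> 4. Set $\theta_{t+1}=\theta_t-\eta B\mu$.
>
> Return one of $\theta_0,\dots,\theta_{N-1}$ uniformly at random.

Gaussian vectors can be regenerated from seeds, as in MeZO, and Step 2 can be done in one pass by reservoir sampling. The additional storage is then $O(d)$ numbers.

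## 4. Theoretical Analysis

**Theorem 4.1 (Convergence).** Under Assumptions 3.1–3.3, let $\epsilon^2\le L\Delta$ and $\delta\le\epsilon^2/(20000L)$. Then ASZO satisfies

$$
\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{25\Delta}{\eta dN}+\frac{\epsilon^2}{4}.
$$

For $N=\lceil34\Delta/(\eta d\epsilon^2)\rceil$, the right side is at most $\epsilon^2$, and the number of minibatches is

$$
T\le CM\Big(\frac nk\,(V+\ell)+\frac nd\,Ve^{C\ell}\Big).\tag{3}
$$

The first term of (3) is what (1) gives, after tuning $\eta\gamma$, for independent centered errors with $\sigma_\varepsilon=\delta/h$. The second is the cost of bias. It is absorbed by the first once $d\ge ke^{C\ell}$.

**Theorem 4.2 (Lower bounds).** Let $M\ge C$, $n\ge C\log^2(MV)$, $\delta\le\epsilon^2/L$ and $k\ge1$.

(a) Even if $|e|\le\delta$ always holds,

$$
T^*(\epsilon)\ge\frac{cM}{k}\Big(n(V+\ell)+Ve^{c\ell}\Big).
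$$

(b) Suppose instead that the errors are bounded by $\delta$ but may depend on earlier queries. Then every $k$-direction method with the guarantee of Definition 3.4 needs

$$
T\ge\frac{cM}{k}\,n\,e^{c\ell},
$$

even when $\sigma=0$.

**Corollary 4.3 (Minimax complexity).** Under the hypotheses of both theorems, and for $k\le\sqrt n$,

$$
\frac{cM}{k}\Big(n(V+\ell)+Ve^{c\ell}\Big)\le T^*(\epsilon)\le\frac{CM}{k}\Big(n(V+\ell)+Ve^{C\ell}\Big).
$$

For example, take $\sigma=0$, $k=1$ and $\ell=c\log n$ with $c$ small. Memoryless errors then cost $\Theta(Mn\log n)$ evaluations. History-dependent errors of the same size cost at least $Mn^{1+\Omega(1)}$.

**Corollary 4.4 (Minimax rate).** Let $n\ge2$, $k\le\sqrt n$, and

$$
\mathcal R=\frac{nL\Delta}{kT}+\sigma\sqrt{\frac{nL\Delta}{kT}}+L\Big(\frac{n^2\Delta\delta^2}{kT}\Big)^{1/3}+L\delta\sqrt{\frac n{\log n}}.
$$

Some $k$-direction method guarantees $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le C\mathcal R$ with $T$ minibatches. Conversely, fix $A\ge1$, and suppose that $n$ is large in terms of $A$, $kT\le n^A$ and $\mathcal R\le L\Delta$. Then every such method has $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge c_A\mathcal R$ on some instance, where $c_A>0$ depends only on $A$.

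All proofs are in Appendix A.

## 5. Conclusion

We have replaced the independence assumption in the BSZO theorem by a model with arbitrary bias, and determined the resulting minimax rate. The upper bound comes from reusing one anchor for many directions, and Theorem 4.2(b) shows that this saving requires memoryless errors.

The results are theoretical. The constants are large, the tuning uses $L,\Delta,\sigma,\delta$, and rounding of the stored iterates is not modeled. The sharp constant in the exponent remains open.

## A. Theoretical Proofs

### A.1 Auxiliary Lemmas

**Lemma A.1 (Gaussian estimates).** Let $z,z_1,z_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors, and let $p\ge2$ be even.

(a) For every $g\in\mathbb R^n$, $\sqrt{p/e}\,\|g\|\le\|\langle g,z\rangle\|_{L^p}\le\sqrt p\,\|g\|$. Also, $\|z\|_{L^p}\le\sqrt{n+p}$ and $\mathbb E\max_{i\le K}\|z_i\|^2\le2n+4\log K$.

(b) If $Y$ is an odd $C^1$ function of $z$, then

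$$
\mathbb EY^2\le\mathbb E\|\nabla Y\|^2,\qquad \|Y\|_{L^p}\le\tfrac\pi2\sqrt p\,\|\nabla Y\|_{L^p},\qquad \mathbb E[Y^2\|z\|^2]\le(2n+4)\,\mathbb E\|\nabla Y\|^2.
$$

(c) For $d\le n$, the matrix $B=[z_1,\dots,z_d]$ satisfies $\mathbb E\|B\|_{\rm op}^2\le5n$.

*Proof.* Part (a) follows from $(p/e)^{p/2}\le(p-1)!!\le p^{p/2}$, from $\mathbb E\|z\|^p=n(n+2)\cdots(n+p-2)$, and from $\mathbb Ee^{\|z\|^2/4}=2^{n/2}$.

In (b) we have $\mathbb EY=0$, so the first two bounds are the Gaussian Poincaré inequality and the inequality of Pisier (1986). For the third, truncate $Y$ and integrate by parts:

$$
\mathbb E[Y^2\|z\|^2]=n\mathbb EY^2+2\mathbb E[Y\langle\nabla Y,z\rangle]\le(n+2)\mathbb E\|\nabla Y\|^2+\tfrac12\mathbb E[Y^2\|z\|^2].
$$

Rearrange and remove the truncation by monotone convergence.

Part (c) follows from $\mathbb E\|B\|_{\rm op}\le\sqrt n+\sqrt d$ (Davidson & Szarek, 2001) and $\operatorname{Var}\|B\|_{\rm op}\le1$. ∎

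**Lemma A.2 (Log-concave posteriors).** Let $v$ have mean $\hat v$ and density proportional to that of $\mathcal N(0,\varsigma^2I)$ times a log-concave function. Then, for Lipschitz $\varphi$ and every vector $a$,

$$
\operatorname{Ent}(\varphi^2)\le2\varsigma^2\,\mathbb E\|\nabla\varphi\|^2,\qquad \mathbb Ee^{\langle a,v-\hat v\rangle}\le e^{\varsigma^2\|a\|^2/2}.\tag{4}
$$

Moreover, every observation $Y$ satisfies $\mathbb E\|\mathbb E[v\mid Y]-\hat v\|^2\le2\varsigma^2I(v;Y)$, where $I$ is mutual information.

*Proof.* The first bound is the logarithmic Sobolev inequality for strongly log-concave measures (Bobkov & Ledoux, 2000). The second follows by Herbst's argument.

Suppose another law has mean $\hat v+a$. Apply the Donsker–Varadhan inequality to the function $\langle a,v-\hat v\rangle/\varsigma^2$. By (4), the relative entropy of that law with respect to the law of $v$ is at least $\|a\|^2/(2\varsigma^2)$. Use this for the law of $v$ given $Y$, and average over $Y$. ∎

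### A.2 Proof of the Expected Update Direction (Lemma 3.5)

**Step 1: The nonlinear part of $\Phi$.** Write $\Phi(u)=\langle g,u\rangle+\nu(u)$. The contribution of $\bar e$ to $\nu$ is at most $\tau\le y_0/2$ in absolute value. The rest of $\nu$ is odd, and its gradient has norm at most $Lh(\|u\|+\sqrt n)$.

The bound on $\delta$ gives $q\le n+6\le7n$. By Lemma A.1,

$$
\|\nu\|_{L^{2q}}\le\frac{y_0}2+\frac\pi2\sqrt{2q}\,Lh\big(\sqrt{15n}+\sqrt n\big)\le y_0.\tag{5}
$$

**Step 2: Integration by parts.** We have $\nabla\Phi(u)=(G(u)+G(-u))/2$, and $\Phi^{q-2}$ is even. Both $\Phi$ and $G$ grow at most polynomially. Hence

$$
\mathbb E[u\,\Phi^{q-1}]=(q-1)\,\mathbb E[\Phi^{q-2}\nabla\Phi]=(q-1)Z\bar G.
$$

Put $X=\|\Phi\|_{L^q}$. Take the inner product with $g$, and use $\langle g,u\rangle=\Phi-\nu$, Hölder's inequality and (5):

$$
\langle g,\bar G\rangle\ge\frac{X^{q-1}(X-y_0)}{(q-1)Z}.
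$$

**Step 3: Descent.** If $X\ge2y_0$, the numerator is at least $X^q/2$ and $Z\le2X^{q-2}$. The ratio is then at least $X^2/(4q)$.

If $X<2y_0$, the numerator is at least $-y_0^q/q$ and $Z\ge y_0^{q-2}$. The ratio is then at least $-y_0^2/q$.

In both cases it is at least $X^2/(4q)-2y_0^2/q$. Since $\sqrt{q/e}\,\|g\|\le X+y_0$, we have $X^2\ge q\|g\|^2/(2e)-y_0^2$. Therefore

$$
\langle g,\bar G\rangle\ge\frac{\|g\|^2}{8e}-\frac{9y_0^2}{4q}\ge\frac{\|g\|^2}{22}-\frac{\epsilon^2}{160}.
$$

**Step 4: Second moment of the weight.** Let $r=q-2\ge q/2$. Both $y_0$ and $\|\Phi\|_{L^r}$ are at most $Z^{1/r}$. Thus (5) gives $\sqrt{q/(2e)}\,\|g\|\le2Z^{1/r}$, and

$$
\|\Phi\|_{L^{2r}}\le\sqrt{2q}\,\|g\|+y_0\le(4\sqrt e+1)Z^{1/r}\le8Z^{1/r}.
$$

Raise this to the power $r$. ∎

### A.3 Proof of the Main Convergence Theorem (Theorem 4.1)

Condition on $\theta_t=\theta$, and write $g=\nabla\mathcal L(\theta)$. Set $B\mu=0$ when the update is skipped. By (2),

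$$
\mathbb E[B\mu]=d\hat G,\qquad \hat G=\mathbb E\sum_ip_i(\hat\Phi)G(u_i).
$$

**Step 1: Accuracy of the candidate scores.** Apart from its evaluation error, $\hat y(\theta+hz,u)-\langle g,u\rangle$ is an odd $C^1$ function of $u$. Its gradient in $u$ has $L^2$ norm at most $\sigma+Lh\sqrt{2n}$. The Poincaré inequality in $u$ gives

$$
\|\hat y(\theta+hz,u)-\langle g,u\rangle\|_{L^2}\le\sigma+Lh\sqrt{2n}+\tau\le Cy_0\sqrt V.
$$

Given $u_i$, the score $\hat\Phi_i$ averages $m$ independent unbiased estimates of $\Phi_i:=\Phi(u_i)$. Hence

$$
\mathbb E\max_i|\hat\Phi_i-\Phi_i|^2\le\frac{CKVy_0^2}{m}\le\frac{Cy_0^2}{K}.\tag{6}
$$

**Step 2: Accuracy of the anchor distribution.** Differentiating $p_i$ and using $y_0|x|^{q-3}\le x^{q-2}+y_0^{q-2}$ gives

$$
\sum_{i,j}|\partial_jp_i(x)|\le\frac{2q\sum_j|x_j|^{q-3}}{\sum_jx_j^{q-2}+Ky_0^{q-2}}\le\frac{2q}{y_0}.
$$

By (6), the $L^2$ norm of $\sum_i|p_i(\hat\Phi)-p_i(\Phi)|$ is at most $Cq/\sqrt K$.

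Next, let $Z'=K^{-1}\sum_i\Phi_i^{q-2}+y_0^{q-2}$, which has mean $Z$. Then

$$
\sum_i\Big|p_i(\Phi)-\frac{\Phi_i^{q-2}}{KZ}\Big|\le\frac{|Z'-Z|}{Z}.
$$

By Lemma 3.5, the right side has $L^2$ norm at most $8^q/\sqrt K$.

**Step 3: Inner product term.** We have $\|G(u)\|\le\|g\|+Lh(\|u\|+\sqrt n)+\tau$. For $C_1\ge1$, Lemma A.1(a) bounds the $L^2$ norm of $\max_i\|G(u_i)\|$ by $\|g\|+C\epsilon\sqrt{\log K}$.

Since $\bar G=\mathbb E\sum_i\Phi_i^{q-2}G(u_i)/(KZ)$, Step 2 and Cauchy–Schwarz yield

$$
\|\hat G-\bar G\|\le\frac{C\,8^q}{\sqrt K}\big(\|g\|+\epsilon\sqrt{\log K}\big).
$$

The constant here does not depend on $C_1$. For $C_1$ large enough, Lemma 3.5 therefore gives

$$
\langle g,\hat G\rangle\ge\frac{\|g\|^2}{22}-\frac{\epsilon^2}{160}-10^{-3}(\|g\|^2+\epsilon^2).\tag{7}
$$

**Step 4: Second moment.** Condition on the anchor $u$. Write $\mu_i=Y_i(z_i)+e_i$, where $Y_i$ is the averaged central difference without evaluation errors. The function $Y_i$ is odd, and

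$$
\mathbb E\|\nabla Y_i(z_i)\|^2\le D^2:=\big(\|g\|+Lh(\|u\|+\sqrt n)\big)^2+\sigma^2/b.
$$

Given the minibatches, the vectors $Y_i(z_i)z_i$ are independent. Bessel's inequality gives $\|\mathbb E_{z_i}Y_iz_i\|^2\le\mathbb E_{z_i}Y_i^2$. Thus Lemma A.1(b) implies

$$
\mathbb E\Big\|\sum_iY_i(z_i)z_i\Big\|^2\le d(2n+4)D^2+d^2D^2\le7ndD^2.
$$

Assumption 3.3 gives $\mathbb E[e_i^2\mid B,u]\le\tau^2$. So $\mathbb E\|\sum_ie_iz_i\|^2\le5nd\tau^2$ by Lemma A.1(c).

Now average over the anchor, using $\|u\|\le\max_i\|u_i\|$, $\log K\le Cq$, $\sigma^2/b\le q\epsilon^2$ and $\tau^2\le q\epsilon^2$. This gives

$$
\mathbb E\|B\mu\|^2\le Cnd\,(\|g\|^2+q\epsilon^2).\tag{8}
$$

**Step 5: Telescoping sum.** Choose $c_1$ so small that (8) implies $\frac L2\eta^2\mathbb E\|B\mu\|^2\le10^{-3}\eta d(\|g\|^2+\epsilon^2)$. Smoothness and (7) give

$$
\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]\le\mathcal L(\theta_t)-\frac{\eta d}{25}\Big(\|g\|^2-\frac{\epsilon^2}4\Big).
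$$

Summing over $t$ proves the first claim.

The stated $N$ is at most $CnqM/d$, and each iteration uses at most $Km+2bd/k$ minibatches. Since $qb\le V+q\le C(V+\ell)$ and $qKm\le CVe^{C\ell}$, we obtain (3). ∎

### A.4 The Hard Objective

Notation in Sections A.4 and A.5 is independent of the algorithm's. Let $r(a)=\sqrt{1+\|a\|^2}$ and $\bar a=\nabla r(a)=a/r(a)$, so that $\|\bar a\|<1$.

A *key* is a vector $u$ with $1\le\|u\|\le2$. Its *score* at $a$ is $s_u(a)=\langle u,\bar a\rangle\in[-2,2]$. The first two derivatives of $s_u$ are bounded in operator norm by universal constants.

**Lemma A.3.** If $t\ge8$ and $s_u(a)\le1/2$, then $\|\nabla r(a)-t\nabla s_u(a)\|\ge1/5$.

*Proof.* Replacing $(u,t)$ by $(u/\|u\|,t\|u\|)$, we may assume $\|u\|=1$. Write $s=s_u(a)$ and $r=r(a)$. Since $\nabla s_u=(u-s\bar a)/r$,

$$
\langle\nabla r,u-\bar a\rangle=s-1+r^{-2},\qquad \langle\nabla s_u,u-\bar a\rangle=\frac{1-s^2-s/r^2}{r}\ge\frac1{4r^3}.
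$$

Indeed, the numerator is at least $1/4$ for $0\le s\le1/2$, and at least $1-\|\bar a\|^2=r^{-2}$ for $s<0$. Hence

$$
\langle\nabla r-t\nabla s_u,u-\bar a\rangle\le-\tfrac12+r^{-2}-2r^{-3}\le-\tfrac12+\tfrac1{27}<-\tfrac25.
$$

Finally, $\|u-\bar a\|\le2$. ∎

Fix nondecreasing $C^2$ functions $\alpha,\psi:\mathbb R\to[0,1]$ such that:

- $\alpha=0$ on $(-\infty,1/4]$ and $\alpha=1$ on $[1/2,\infty)$;
- $\psi=0$ on $(-\infty,1/8]$ and $\psi'\ge1$ on $[1/4,1/2]$.

Put $\rho_i=(3/2)^i$, $D_0=32$ and $D_i=2D_{i-1}+72\rho_i$. Then $D_i\le248\cdot2^i$. We define pairs of functions $(H,E)$ recursively.

A level-0 pair has a variable $w\in\mathbb R^{n_0}$ and one key $v$, called a *leaf*:

$$
H=8(2+s_v(w)),\qquad E=\alpha(s_v(w)).
$$

A level-$i$ pair is built from two level-$(i-1)$ pairs $(H^-,E^-)$ and $(H^+,E^+)$. These share their variables and have separate keys. Add variables $a_i,a_i'\in\mathbb R^{n_1}$ and keys $u,u'$, with scores $s=s_u(a_i/\rho_i)$ and $s'=s_{u'}(a_i'/\rho_i)$. Set

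$$
\begin{aligned}
P&=H^-+8\rho_i(2+s)E^-,\\
Q&=D_{i-1}+32\rho_i+H^++8\rho_i(2+s')E^+,\\
H&=(1-\alpha(s))P+\alpha(s)Q+8\rho_i\psi(s),\qquad E=\alpha(s').
\end{aligned}
$$

Order the keys as follows: those of $H^-$, then $u$, then those of $H^+$, then $u'$.

At level $J$ there are fewer than $3\cdot2^J$ keys, including the leaves $v_1,\dots,v_{2^J}$. Let $\omega_j$ be the product of the factors $1-\alpha(s)$ or $\alpha(s)$ along the branch leading to $v_j$. Then $\omega_j\ge0$ and $\sum_j\omega_j=1$. Define

$$
R_J=r(w)+\sum_{i=1}^J\rho_i\big(r(a_i/\rho_i)+r(a_i'/\rho_i)\big),\qquad f=R_J-H,
$$

$$
W_\phi=8\sum_j\omega_j\,\phi(s_{v_j}(w)),\qquad H^\circ=H-W_{\rm id}.
$$

Call a key *inactive* at $x$ if its score there is at most $1/8$.

**Lemma A.4.** There is a universal $C_0\ge1$ with the following properties.

(a) The function $f$ is $C_0$-smooth, and $f(0)-\inf f\le248\cdot2^J$. If $\phi$ is $C^1$ and 1-Lipschitz with $\phi(0)=0$, then $\|\nabla W_\phi\|\le C_0$.

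(b) If the last key is inactive at $x$, then $\|\nabla f(x)\|\ge1/5$.

(c) Suppose $v_j$ and all later keys are inactive at $x$. Then $\omega_i(x)=0$ for $i>j$. Moreover, $H^\circ(x),\omega_1(x),\dots,\omega_j(x)$ do not change when $v_j$ and all later keys are replaced by zero.

*Proof.* **Step 1: Bounds.** Induction gives $0\le P\le Q$ and $0\le H\le D_i$. The function $R_J$ is 1-smooth and minimized at $0$, which proves the gap bound.

At level $i$, the scores and their compositions with $\alpha$ or $\psi$ have gradients $O(\rho_i^{-1})$ and Hessians $O(\rho_i^{-2})$. Let $\Gamma_i$ and $\Lambda_i$ be the suprema of $\|\nabla H\|$ and $\|\nabla^2H\|_{\rm op}$ over all level-$i$ pairs. The product rule gives

$$
\Gamma_i\le\Gamma_{i-1}+C\Big(1+\frac{2^i}{\rho_i}\Big),\qquad \Lambda_i\le\Lambda_{i-1}+C\Big(\frac{1+\Gamma_{i-1}}{\rho_i}+\frac{2^i}{\rho_i^2}\Big).
$$

Thus $\Gamma_i\le C(4/3)^i$ and $\Lambda_i\le\Lambda_{i-1}+C(8/9)^i$, so $\Lambda_i$ is bounded.

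Similarly, $W_\phi=(1-\alpha(s))W_\phi^-+\alpha(s)W_\phi^+$ and $|W_\phi^\pm|\le16$. Level $i$ therefore adds at most $C/\rho_i$ to the bound on $\|\nabla W_\phi\|$. This proves (a).

**Step 2: Small gradients.** We prove the following by induction: for every $t\ge0$, if $\|\nabla(R_i-H-tE)(x)\|<1/5$, then the last key has score above $1/2$, and hence $E(x)=1$. At level 0 this is Lemma A.3.

At level $i$,

$$
\partial_sH=\alpha'(s)(Q-P)+8\rho_i(1-\alpha(s))E^-+8\rho_i\psi'(s),
$$

and all three terms are nonnegative. If $s\le1/4$, the gradient in the old variables is that of $R_{i-1}-H^--t'E^-$ with $t'=8\rho_i(2+s)\ge0$. Then $E^-=1$ by induction, so $\partial_sH\ge8\rho_i$. If $1/4\le s\le1/2$, the term in $\psi'$ gives the same bound.

In either case, Lemma A.3 shows that the gradient in $a_i$ has norm at least $1/5$, a contradiction. Hence $s>1/2$ and $\alpha(s)=1$.

The induction hypothesis for $(H^+,E^+)$ now gives $E^+=1$. Thus $\partial_{s'}(H+tE)\ge8\rho_i$, and Lemma A.3 applied to $a_i'$ forces $s'>1/2$. Taking $t=0$ proves (b).

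**Step 3: Inactive keys.** The function $H^\circ$ obeys the same recursion as $H$, with the constant value 16 at level 0. So (c) holds at level 0.

If $v_j$ belongs to $H^-$, then $\alpha(s)=\psi(s)=E^-=0$. Hence $H^\circ=(H^-)^\circ$, and the leaves of $H^+$ have weight zero. If $v_j$ belongs to $H^+$, then $E^+=0$, while $P$ and $s$ involve only earlier keys. These statements also hold after the replacement by zero, and induction proves (c). ∎

### A.5 Proof of the Lower Bounds (Theorem 4.2)

**Step 1: Scaling.** Put

$$
U=\frac{100C_0\epsilon^2}{L},\qquad \lambda=\frac{\delta}{8U},\qquad n_0=\lceil n/2\rceil,\qquad \varsigma^2=\frac2{n_0},\qquad \kappa=\frac{\lambda^2}{2\varsigma^2}.
$$

Then $\kappa\asymp\ell$ and $\kappa\le10^{-6}n_0$. Let $J_*$ be the largest integer with $248\cdot2^{J_*}U\le\Delta$. We have $2^{J_*}\asymp M$ and $1\le J_*\le2\log M$. Define $p_*$ by $1/p_*=1+\sigma^2/(100C_0^2\epsilon^2)\asymp V$.

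For $J\in\{0,J_*\}$, $p\in\{p_*,1\}$ and $\xi\sim\mathrm{Bernoulli}(p)$, set

$$
F(x;\xi)=f(x)-(\xi/p-1)W_\phi(x),\qquad \mathcal L(\theta;\xi)=U\,F(10\epsilon\theta/U;\xi).
$$

Take $n_1=\lfloor(n-n_0)/(2J)\rfloor$ if $J\ge1$, and $n_1=n_0$ if $J=0$. The loss ignores any unused coordinates.

By Lemma A.4, Assumptions 3.1 and 3.2 and the gap bound hold. Also, $\|\nabla\mathcal L\|\ge2\epsilon$ wherever the last key is inactive. An error of $\delta$ in $\mathcal L$ corresponds to an error of $8\lambda$ in $F$.

**Step 2: Four oracles.** The last three are used only when $\kappa\ge2$.

1. *Exact values.* Take $\phi=\mathrm{id}$. The reply is $R_J-H^\circ-(\xi/p)W_{\rm id}$.
2. *Independent errors.* Take $p=1$. The reply is $f-8\zeta$, where $\zeta$ has the log-concave density $\chi(t)=\lambda^{-1}\cos^2(\pi t/(2\lambda))$ on $[-\lambda,\lambda]$.
3. *Deterministic errors.* Choose $\phi$ as in Lemma A.4(a), with $\phi=0$ on $[-\lambda/2,\lambda/2]$ and $|\phi(s)-s|\le\lambda$. Add the error $W_{\rm id}-W_\phi$ to $F$. The reply is $R_J-H^\circ-(\xi/p)W_\phi$.
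4. *History-dependent errors.* Take $p=1$. Run the simulator of Step 3 on the queries received, and clip its reply to $[f(x)-8\lambda,f(x)+8\lambda]$. If the simulator has stopped, return $f(x)$.

All errors are at most $8\lambda$ in absolute value. The first three oracles are memoryless.

**Step 3: A simulator.** Draw the keys independently. A key of dimension $n'$ has law $\mathcal N(0,2I/n')$. By the chi-square tail bounds, its norm lies outside $[1,2]$ with probability at most $2e^{-n'/16}$.

The simulator runs in stages $j=1,\dots,2^J$, and stops if the last stage ends. In stage $j$, its *state* consists of the keys preceding $v_j$, the measurements made so far, the method's random seed and all minibatches. Let $\hat v_j$ be the mean of $v_j$ given the state.

At a query $x$, the simulator computes $H^\circ$ and the weights $\omega_i$ with $v_j$ and all later keys replaced by zero. The only quantity still needed for the reply is $s=\langle v_j,\bar w\rangle$, and it is not needed when $\xi=0$. When $\xi=1$, the simulator makes one measurement, according to the oracle:

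1. It observes $s$.
2. It observes $\omega_js+\zeta$.
3. It observes whether $|s|\le\lambda/2$. If not, it also observes $s$, and the stage ends.
4. It observes the integer $Y$ nearest to $(s-\langle\hat v_j,\bar w\rangle)/(2\lambda)$. It uses $\langle\hat v_j,\bar w\rangle+2\lambda Y$, which is within $\lambda$ of $s$, in place of $s$.

In each case the reply is a function of the updated state. In cases 1, 2 and 4, the stage ends when the updated mean has $\|\hat v_j\|>1/16$.

Only $v_j$ is measured in stage $j$. By induction, given the state, the later keys retain their prior law. The law of $v_j$ is as follows.

- In case 1 it is Gaussian, with covariance $\varsigma^2$ times an orthogonal projection.
- In cases 2–4 it has the form in Lemma A.2, since every likelihood within a stage is log-concave.
- In case 3 it is also symmetric, so $\hat v_j=0$.

Thus $\|\hat v_j\|\le1/16$ and the sub-Gaussian bound in (4) hold before every query and before the output.

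**Step 4: Progress per measurement.** We claim that the expected number of completed stages is at most $2kpT\beta$, where, in the four cases,

$$
\beta=\frac C{n_0},\qquad \beta=\frac C{n_0\kappa},\qquad \beta=2e^{-\kappa/4},\qquad \beta=\frac{Ce^{-\kappa/2}}{n_0}.\tag{9}
$$

The expected number of measurements is at most $2kpT$. In case 3, each measurement ends the stage with conditional probability at most $2e^{-\kappa/4}$ by (4), which proves the claim.

In the other cases, consider $\sum_j\|\hat v_j\|^2$. Each term is zero before its stage and is frozen at the end of its stage, before $v_j$ is revealed. A completed stage contributes at least $1/256$. Posterior means are martingales, so it suffices to bound the expected squared change of $\hat v_j$ in one measurement by $\beta/256$.

In case 1, Gaussian conditioning on one linear form gives an expected squared change of at most $\varsigma^2$.

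In case 2, the logarithmic Sobolev inequality in (4) bounds the mutual information by

$$
\int\operatorname{Ent}_{v_j}\big(\chi(y-\omega_js)\big)\,dy\le2\varsigma^2\int\big((\sqrt\chi)'\big)^2=\frac{\pi^2\varsigma^2}{2\lambda^2}=\frac{\pi^2}{4\kappa}.
$$

In case 4, put $P_i=\Pr(Y=i)$. By (4), $P_i\le e^{-(2|i|-1)^2\kappa}\le e^{-|i|\kappa}$ for $i\ne0$. Use $P_0\log(1/P_0)\le1-P_0$ and $x\log(1/x)\le\sqrt x$. The entropy of $Y$, and hence the mutual information, is at most

$$
2\sum_{i\ne0}\sqrt{P_i}\le8e^{-\kappa/2}.
$$

In cases 2 and 4, Lemma A.2 bounds the expected squared change by $2\varsigma^2$ times the mutual information. This proves (9).

**Step 5: Comparison with the oracle.** Suppose that

$$
kT\le\frac{2^J}{8p\beta}\qquad\text{and}\qquad 3\cdot2^J(2kT+3)e^{-n_1/1024}\le\frac14.\tag{10}
$$

By Markov's inequality, the simulator completes all stages with probability at most $1/4$.

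In the simulated run, each query and the output are determined by the current state. By Step 3, the current leaf, or any given later key, is active at such a point with probability at most $e^{-n_1/1024}$. A union bound shows that the following hold together with probability at least $1/2$:

- All key norms lie in $[1,2]$.
- The last stage is not completed.
- At every query and at the output, the current leaf and all later keys are inactive.

On this event, Lemma A.4(c) shows, query by query, that the simulator and the oracle give the same replies. In particular, the clipping in case 4 has no effect. The output then satisfies $\|\nabla\mathcal L(\hat\theta)\|\ge2\epsilon$.

Averaging over the keys gives one fixed admissible instance on which $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\ge2\epsilon^2$.

**Step 6: Choice of parameters.** First suppose $\kappa\le8\log(nMV)$. Take $J=J_*$, and $p=p_*$ in cases 1 and 3. Each budget $2^J/(8p\beta)$ is at most $(nMV)^C$, while $n_1\ge cn/\log(MV)$. Since $n\ge C\log^2(MV)$ with $C$ large, the first condition in (10) implies the second.

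By (9), a successful method must have $kT$ at least a constant times

$$
MnV,\qquad Mn\kappa,\qquad MVe^{\kappa/4},\qquad Mne^{\kappa/2}
$$

in the four respective cases. The first three prove (a), and the fourth proves (b). If $\kappa<2$, the first bound alone proves both parts, taking $p=1$ for (b).

Now suppose $\kappa>8\log(nMV)$. Use case 3 with $J=0$ and $p=1$. Since $\kappa\le10^{-6}n_0$, the first condition in (10) again implies the second. A successful method must therefore have

$$
kT>\frac{e^{\kappa/4}}{16}\ge\frac{nMVe^{\kappa/8}}{16}.
$$

This implies both (a) and (b). ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.3.* The lower bound is Theorem 4.2(a). For the upper bound, take $d=n$ in (3) and use $ke^{C\ell}\le k^2+e^{2C\ell}\le n+e^{2C\ell}$. This step needs only the hypotheses of Theorem 4.1. ∎

*Proof of Corollary 4.4.* For the upper bound, set $\epsilon^2=C'\mathcal R$ with $C'$ large. If $\epsilon^2>L\Delta$, output $\theta_0$, which satisfies $\|\nabla\mathcal L(\theta_0)\|^2\le2L\Delta$.

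Otherwise, the fourth term of $\mathcal R$ gives $\ell\le(\log n)/C'^2$. Theorem 4.1 then applies, and $e^{C\ell}\le n$ in the upper bound of Corollary 4.3. So ASZO uses at most $CnM(V+\ell)/k$ minibatches. The first three terms of $\mathcal R$ make this at most $T$.

For the lower bound, set $\epsilon^2=c_A\mathcal R$ with $c_A$ small. From the definition of $\mathcal R$ and from $\mathcal R\le L\Delta$,

$$
\frac1{c_A}\le M\le\frac{kT}{c_An},\qquad V\le1+\frac{kT}{c_An},\qquad \frac{L\delta}{\epsilon^2}\le\frac1{c_A}\sqrt{\frac{\log n}{n}}.
$$

Hence Theorem 4.2(a) applies for large $n$. One of the four terms of $\mathcal R$ is at least $\mathcal R/4$. If it is among the first three, then $cnM(V+\ell)>kT$ for small $c_A$. If it is the fourth, then $\ell\ge(\log n)/(16c_A^2)$, so $cMVe^{c\ell}>n^A\ge kT$. In either case $T<T^*(\epsilon)$. ∎
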